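\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp leverage bounds for non-concave utility optimization with uncertain time horizon in the Black--Scholes market\footnote{\emph{Keywords and phrases.} Non-concave utility, random horizon, leverage, drawdown, stochastic dominance. \emph{AMS Classification.} 91G10, 93E20, 60G44.}}
\author{Claude}
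\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an investor whose wealth is evaluated at a random time, in a Black--Scholes market with constant interest rate $r\ge0$ and Sharpe ratio $\vartheta>0$. A horizon is said to enforce the leverage bound $c\ge1$ if, from any date on, no investor with a nonnegative increasing utility, concave or not, gains from positions other than $0$ to $c$ times the growth-optimal one. We prove that among all non-anticipating horizons with this property, including those that depend on the market, the smallest mean is exactly $1/(r+c\vartheta^2/2)$, and we construct a horizon that attains it. Among horizons independent of the market, $c=1$ is impossible, and for $c>1$ the smallest mean is larger by the factor $c/(c-1)$ and is attained by an exponential time. Under that exponential time, every non-satiated investor who meets a growth condition has a unique optimal portfolio, whose drawdown is bounded path by path by that of one fixed Merton portfolio. Finally, we determine all non-anticipating horizons at which one portfolio dominates every other in first order.
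\end{abstract}

\section{Introduction}

In the expected utility problem of Merton \cite{Merton}, concavity of the utility function is what restrains the investor. A manager paid by an option or a bonus has a utility that is not concave in wealth. If she is evaluated at a fixed date, the volatility she chooses can be unbounded, see Carpenter \cite{Carpenter} and Browne \cite{Browne}. Dehm, Nguyen and Stadje \cite{DNS} replace the fixed date by a random one with finitely many values. They show that concavification of the utility, the standard tool for a fixed date, works for stopping times but can fail for an independent horizon. They observe numerically that the law of the horizon changes the manager's risk taking, and they name horizons correlated with the market as a direction for future work.

In this work we ask how far this effect of the horizon can go. Can an uncertain evaluation date limit risk taking for \emph{every} increasing compensation scheme at once? If so, how long must one be prepared to wait? For the Black--Scholes market we answer both questions exactly.

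Let us recall the closest literature. Concave problems with a random horizon are treated by Blanchet-Scalliet et al.\ \cite{Blanchet}, Bouchard and Pham \cite{BP} and Federico et al.\ \cite{FGG}. For non-concave problems with a fixed horizon see Reichlin \cite{Reichlin}, Liu et al.\ \cite{LSS}, and Dai et al.\ \cite{Dai}, who impose portfolio bounds from outside. That an indefinite horizon can tame a convex contract was discovered by Panageas and Westerfield \cite{PW}: their risk-neutral manager, paid by high-water-mark fees, invests like a Merton investor. See also Drechsler \cite{Drechsler} and Guasoni and Ob\l\'oj \cite{GO}. A constant proportion is likewise optimal for reaching a goal before an exponential time without consumption, see Bayraktar and Young \cite{BY}, and Campbell et al.\ \cite{CCP} for two competing goals. Each of these works on indefinite horizons solves a particular contract under a given horizon. We are not aware of a bound valid for all increasing utilities of wealth, or of an optimization of such a bound over the horizon.

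Our contribution has three parts. Throughout, the market has constant coefficients, utilities are nonnegative and nondecreasing, and leverage is measured as a nonnegative multiple of the growth-optimal position.

First, we exhibit a class of horizons, some independent of the market and some not, under which the leverage bound $c>1$ never costs anything, whatever the utility (Theorem \ref{thm:upper}). Away from one critical parameter value, and under non-satiation and a growth condition, we also obtain a unique optimal portfolio and a pathwise bound on its drawdown. The proof needs no smoothness and no concavification. It compares the marginal value of wealth with that of a delayed copy of the problem.

Second, we prove matching lower bounds on the expected horizon (Theorem \ref{thm:main}, our main result). The shortest non-anticipating horizon that makes the bound $c\ge1$ costless from every date on has mean $1/(r+c\vartheta^2/2)$. It ends when an exponential clock rings or when a Merton portfolio first reaches a hidden random level, whichever comes first. For $c>1$, the best independent horizon is $c/(c-1)$ times as long on average.

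Third, we characterize the non-anticipating horizons under which all investors agree on one portfolio (Theorem \ref{thm:kelly}). They are randomized first-passage times of the growth-optimal portfolio. The randomization is reminiscent of the uniform one in Bell and Cover \cite{BC}. For another optimality property of these passage times see Kardaras and Platen \cite{KP}.

The paper proceeds as follows. Section \ref{sec:market} describes the model and Section \ref{sec:main} states the main result. Section \ref{sec:dp} contains the comparison principle. Section \ref{sec:upper} constructs horizons that bound leverage, and Section \ref{sec:lower} proves the lower bounds. First-passage horizons are studied in Section \ref{sec:kelly}. Section \ref{sec:example} gives an example and Section \ref{sec:conclusion} concludes. Two technical proofs are in the Appendix.

\section{Financial market and the investment problem}\label{sec:market}

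\subsection{The financial market}

Let $W$ be the canonical $n$-dimensional Brownian motion on $[0,\infty)$, with augmented filtration $(\cF_t)$. There is a bond with constant rate $r\ge0$, and there are $n$ stocks with constant drift $\mu$ and constant invertible volatility matrix $\sigma$. We assume $\theta:=\sigma^{-1}(\mu-r\one)\ne0$ and put
\[
\vartheta=|\theta|,\qquad B=\theta^\top W/\vartheta,\qquad B^\QQ_t=B_t+\vartheta t,\qquad \xi_t=e^{-(r+\vartheta^2/2)t-\vartheta B_t}.
\]
On each $\cF_t$ the martingale measure $\QQ$ has density $e^{rt}\xi_t$.

\subsection{Admissible portfolios and leverage}

We identify a portfolio with its wealth process. As the market is complete, the set $\cX(x)$ of admissible portfolios with capital $x$ consists of the nonnegative continuous adapted $X$ with $X_0=x$ for which $\xi X$ is a local martingale. Let $\cX_c(x)$ be the subset of those with
\begin{equation}\label{eq:cap}
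dX_t=X_t\big(r\,dt+a_t\vartheta\,dB^\QQ_t\big),\qquad 0\le a_t\le c.
\end{equation}
We call $a$ the \emph{leverage}. With one stock and $\mu>r$, \eqref{eq:cap} says that the fraction of wealth in the stock lies in $[0,c(\mu-r)/\sigma^2]$. For $X\in\cX_c(x)$ and $x>0$, the process $\xi X$ is a martingale, and $X/x$ and $x/X$ have moments of all orders on bounded intervals, uniformly in $X$.

The choice $a\equiv1$ gives the growth-optimal portfolio $K=1/\xi$. For $c\ge1$ let $M$ be the Merton portfolio with $a\equiv c$ and $M_0=1$, and set
\[
L=\log M,\qquad \gamma=\frac1c,\qquad g_c=r+\frac{c\vartheta^2}{2},\qquad \kappa=\kappa_c=(1-\gamma)g_c .
\]
We write $\bar L$, $\bar M$, $\bar K$ for running maxima, and $T_z=\inf\{t:L_t=z\}$ for $z\ge0$. Then
\begin{equation}\label{eq:xi}
\xi_t=e^{-\kappa t-\gamma L_t},\qquad \E[\xi_{T_z};T_z<\infty]=e^{-z}.
\end{equation}
The first identity is a direct computation. The second holds because $L$ has the positive drift $r+c^2\vartheta^2/2$ under the change of measure with density process $\xi M$.

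\subsection{Utility function and time horizon}

Let $\cU$ be the set of nondecreasing right-continuous functions $U:[0,\infty)\to[0,\infty)$. A \emph{horizon} is a random time $\tau\in(0,\infty)$, on an extension of the probability space, whose survival process
\[
G_t=\PP(\tau>t\mid\cF_\infty)
\]
is adapted. We take $G$ right-continuous and nonincreasing. Adaptedness says that $\tau$ does not anticipate the market: $W$ remains a Brownian motion when $\tau$ is made a stopping time. Independent times, stopping times and times with a market-dependent hazard rate are all included. As in \cite[Lemma 2.1]{DNS}, observing whether $\tau$ has occurred adds no strategies before $\tau$. The free and the constrained values are
\[
V_\tau(x,U)=\sup_{X\in\cX(x)}\E[U(X_\tau)],\qquad V_{\tau,c}(x,U)=\sup_{X\in\cX_c(x)}\E[U(X_\tau)].
\]
They depend on $\tau$ only through $G$.

Fix $t$ and a history on $[0,t]$ with $G_t>0$. Seen as a function of the increments of $W$ after $t$, the process $(G_{t+s}/G_t)_{s\ge0}$ is again a survival process. We call the corresponding horizon the \emph{residual horizon} at $t$.

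\begin{definition}
A horizon \emph{enforces the leverage bound} $c$ if, for every $t\ge0$ and almost every history with $G_t>0$, the residual horizon $\tau'$ satisfies
\[
V_{\tau',c}(x,U)=V_{\tau'}(x,U)\qquad\text{for all }x>0\text{ and all }U\in\cU .
\]
\end{definition}

\section{The shortest horizon that enforces a leverage bound}\label{sec:main}

For $c\ge1$ let $\tau_c^*$ be the horizon with survival process
\begin{equation}\label{eq:star}
G_t=e^{-\kappa t}\,\bar M_t^{-\gamma}.
\end{equation}
Thus $\tau_c^*=\tau_0\wedge T_Z$, where $\tau_0$ and $Z$ are exponential with rates $\kappa$ and $\gamma$, independent of each other and of $W$. For $c=1$ we have $\kappa=0$ and $\tau_0=\infty$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] Let $c\ge1$. Every horizon that enforces the bound $c$ satisfies
\[
\E[\tau]\ \ge\ \frac{1}{r+c\vartheta^2/2}.
\]
The horizon $\tau_c^*$ enforces $c$ and attains equality.
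\item[(ii)] If a horizon independent of $W$ enforces $c\ge1$, then $c>1$ and
\[
\E[\tau]\ \ge\ \frac{c}{c-1}\cdot\frac{1}{r+c\vartheta^2/2}=\frac1{\kappa_c}.
\]
For $c>1$ the independent exponential time with rate $\kappa_c$ enforces $c$ and attains equality.
\item[(iii)] No horizon with finite mean enforces a bound $c<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds follow from Propositions \ref{prop:lower} and \ref{prop:indep} below. The two horizons enforce $c$ by Theorem \ref{thm:upper} if $c>1$, and $\tau_1^*$ enforces $1$ by Corollary \ref{cor:kelly}.

We compute $\E[\tau_c^*]$. For $c=1$, $L$ has drift $g_1$, so $\E[T_Z]=1/g_1$. For $c>1$, \eqref{eq:xi} gives $\PP(\bar L_{\tau_0}\ge z)=\E[e^{-\kappa T_z}]=e^{-(1-\gamma)z}$. Hence $\E[\tau_c^*]=\kappa^{-1}\E[e^{-\gamma\bar L_{\tau_0}}]=(1-\gamma)/\kappa=1/g_c$.

For (iii), let $c<1$, $\E[\tau]<\infty$ and $X\in\cX_c(1)$. Optional stopping gives
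\[
\E[\log X_\tau]\le\E[\log K_\tau]-\tfrac12(1-c)^2\vartheta^2\E[\tau].
\]
The drift of $\log X$ is nonnegative, so $(\log X_\tau)^-$ is bounded in $L^2$ uniformly in $X$. Therefore $V_{\tau,c}(1,U)<V_\tau(1,U)$ for $U(x)=(N+\log x)^+$ and $N$ large.
\end{proof}

\begin{corollary}\label{cor:ifr}
A bounded horizon enforces no leverage bound. An independent horizon with a nondecreasing hazard rate $\lambda$ enforces $c>1$ if and only if $\sup_t\lambda(t)\le\kappa_c$.
\end{corollary}

\begin{proof}
Section \ref{sec:lower} uses enforcement only at dyadic times. So for each fixed $t$ the lower bounds apply to almost every residual horizon at $t$. A bounded horizon has arbitrarily short residual horizons with positive probability. If $\lambda$ is nondecreasing, the residual mean at $t$ is at most $1/\lambda(t)$, which forces $\lambda(t)\le\kappa$. Conversely, if $\lambda\le\kappa$, the density $f$ is such that $e^{\kappa t}f(t)=\lambda(t)\exp\int_0^t(\kappa-\lambda(s))\,ds$ is nondecreasing, and Theorem \ref{thm:upper} applies.
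\end{proof}

\section{Dynamic programming and comparison of marginal values}\label{sec:dp}

Fix $U\in\cU$. A \emph{clock} is a bounded, adapted, nondecreasing, right-continuous process $A$ with $A_0=0$. Its value is
\[
v_A(x)=\sup_{X\in\cX(x)}\E\int_0^\infty U(X_t)\,dA_t .
\]
For $A=1-G$ this is $V_\tau(x,U)$. A prime on a value function denotes the right derivative in wealth. The first lemma uses Lyapunov's convexity theorem in the manner of Aumann and Perles \cite{AP}.

\begin{lemma}\label{lem:concave}
The function $v_A$ is nondecreasing and concave. In particular, it is finite everywhere if it is finite at one $x>0$.
\end{lemma}

\begin{proof}
Monotonicity is clear. By monotone convergence we may take $U$ bounded. Let $X^i\in\cX(x_i)$ for $i=1,2$, and let $p\in(0,1)$ and $\delta>0$. Since $\cF_\delta$ is atomless, there is $E\in\cF_\delta$ with $\E[Y;E]=p\,\E[Y]$ for the four variables $Y=\xi_\delta X^i_\delta$ and $Y=\int_{(\delta,\infty)}U(X^i)\,dA$. The claim $X^1_\delta\one_E+X^2_\delta\one_{E^c}$ costs at most $px_1+(1-p)x_2$. Replicate it, and then follow $X^1$ on $E$ and $X^2$ on $E^c$. As $U\ge0$, letting $\delta\downarrow0$ proves concavity.
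\end{proof}

For a stopping time $\rho$, let $v_\rho(x)$ be the value of the clock $(A_{\rho+s}-A_\rho)_{s\ge0}$ with the history up to $\rho$ frozen. Put $v_\rho=0$ on $\{\rho=\infty\}$. The next lemma is standard and is proved in the Appendix.

\begin{lemma}[Dynamic programming]\label{lem:dp}
The function $v_\rho$ is jointly measurable, and for every portfolio $X$,
\[
\E\Big[\int_{(\rho,\infty)}U(X)\,dA\,\Big|\,\cF_\rho\Big]\le v_\rho(X_\rho).
\]
There is a sequence of portfolios that agree with $X$ up to $\rho$ along which the left side increases to $v_\rho(X_\rho)$.
\end{lemma}

Our main tool says that more weight on the clock raises the \emph{marginal} value of wealth. Its proof exchanges two paths when they meet, a coupling used for option prices by Hobson \cite{Hobson}.

\begin{lemma}[Comparison]\label{lem:comp}
If two clocks satisfy $dA^2\le dA^1$ and $v_{A^1}$ is finite, then $v_{A^2}'\le v_{A^1}'$.
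\end{lemma}

\begin{proof}
Let $x<y$, $X\in\cX(x)$ and $Y\in\cX(y)$, and let $\rho$ be the first time at which $X=Y$. Exchanging the two portfolios from $\rho$ on gives $\tilde X\in\cX(x)$ and $\tilde Y\in\cX(y)$. Since $X<Y$ before $\rho$, we have $\int_{(0,\rho)}(U(Y)-U(X))\,d(A^1-A^2)\ge0$. Therefore
\[
\int U(\tilde Y)\,dA^1+\int U(\tilde X)\,dA^2\ \ge\ \int U(X)\,dA^1+\int U(Y)\,dA^2 .
\]
Taking expectations and suprema gives $v_{A^1}(y)+v_{A^2}(x)\ge v_{A^1}(x)+v_{A^2}(y)$.
\end{proof}

\section{Horizons that bound the leverage of every investor}\label{sec:upper}

In this section $c>1$, and we consider the following horizons.

\medskip
\noindent\textbf{Assumption (H).} There are $\alpha\in[0,\gamma]$, $d_0\ge0$ and a probability density $f$ on $(0,\infty)$ with $e^{\kappa t}f(t)$ nondecreasing, such that
\[
G_t=\bar F(t)\,e^{-\alpha(H_t-d_0)},\qquad\text{where }\ \bar F(t)=\int_t^\infty f(s)\,ds,\quad H_t=d_0\vee\bar L_t .
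\]

The case $\alpha=0$ gives independent horizons, including the exponential one with rate $\kappa$. The same density with $\alpha=\gamma$ and $d_0=0$ gives $\tau_c^*$. Residual horizons again satisfy (H), with $d_0$ replaced by $H_t-L_t$. We call $U$ \emph{non-satiated} if $U(x)<U(\infty)$ for all $x$.

\begin{theorem}\label{thm:upper}
Let $c>1$ and let $\tau$ satisfy (H).
\begin{enumerate}
\item[(a)] The horizon $\tau$ enforces the leverage bound $c$.
\item[(b)] Suppose that $\alpha<\gamma$, that $U\in\cU$ is non-satiated, and that $V_\tau(1,U^q)<\infty$ for some $q>1$. Then $x^{\gamma-\alpha}V_\tau'(x,U)$ is nonincreasing in $x$. For each $x>0$ there is exactly one optimal $X\in\cX(x)$. It belongs to $\cX_c(x)$, and almost surely
\begin{equation}\label{eq:dd}
\frac{X_t}{X_s}\ \ge\ \frac{M_t}{\max_{s\le u\le t}M_u}\qquad\text{for all }0\le s\le t.
\end{equation}
\end{enumerate}
\end{theorem}

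By \eqref{eq:dd}, the relative drawdown of $X$ never exceeds that of $M$. For $\alpha=0$, part (b) also says that the value function is at least as risk averse as power utility with relative risk aversion $1/c$, however convex $U$ may be in places. The proof occupies the rest of this section.

\subsection{The marginal value of wealth}

Put $\beta=\gamma-\alpha$. Until the end of Proposition \ref{prop:scheme} we assume that $\beta>0$, that $U$ is non-satiated, and that $V_\tau(1,U)<\infty$. For $t,d\ge0$ define a clock by
\begin{align*}
dA^{t,d}_s&=-d_s\big[e^{\kappa t}\bar F(t+s)e^{-\alpha(d\vee\bar L_s)}\big]\\
&=e^{\kappa t}f(t+s)e^{-\alpha(d\vee\bar L_s)}\,ds+\alpha e^{\kappa t}\bar F(t+s)e^{-\alpha\bar L_s}\one_{\{\bar L_s>d\}}\,d\bar L_s .
\end{align*}
Let $\Psi(t,d,x)$ be its value and $\psi=\Psi'$. By \eqref{eq:xi}, the continuation value for $A=1-G$ is
\begin{equation}\label{eq:vt}
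v_t(x)=\xi_t\,e^{\alpha d_0+\beta L_t}\,\Psi(t,H_t-L_t,x).
\end{equation}

\begin{lemma}\label{lem:psi}
The function $\Psi$ is finite. The function $\psi$ is positive, nondecreasing in $t$ and nonincreasing in $d$. Moreover,
\begin{equation}\label{eq:delay}
\psi(t,d,x)\ \ge\ e^{\beta z}\,\psi\big(t,(d-z)^+,xe^z\big)\qquad\text{for all }z\ge0 .
\end{equation}
In particular, $x^\beta\psi(t,d,x)$ is nonincreasing in $x$.
\end{lemma}

\begin{proof}
Along with $e^{\kappa t}f(t)$, the function $e^{\kappa t}\bar F(t)=\int_0^\infty e^{\kappa t}f(t+s)\,ds$ is nondecreasing. So the measure $dA^{t,d}$ increases with $t$ and decreases with $d$.

Let $d_1=(d-z)^+$. After $T_z$, the measure $dA^{t,d}$ equals $e^{-\kappa T_z-\alpha z}=e^{\beta z}\xi_{T_z}$ times a copy of $dA^{t+T_z,d_1}$ built from the increments after $T_z$. It therefore dominates the delayed clock that vanishes before $T_z$ and afterwards equals $e^{\beta z}\xi_{T_z}$ times a copy of $dA^{t,d_1}$. By Lemma \ref{lem:dp}, the delayed clock has value
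\begin{equation}\label{eq:delayed}
\sup_{X\in\cX(x)}e^{\beta z}\,\E\big[\xi_{T_z}\Psi(t,d_1,X_{T_z});T_z<\infty\big]=e^{(\beta-1)z}\,\Psi(t,d_1,xe^z).
\end{equation}
Indeed, by \eqref{eq:xi}, $e^z\xi_{T_z}\one_{\{T_z<\infty\}}$ is a probability density under which $X_{T_z}$ has mean at most $xe^z$. Jensen's inequality gives ``$\le$'', and $X=xM$ gives equality.

Since $\E[v_t(e^{rt})]\le V_\tau(1,U)<\infty$, for each $t$ the function $\Psi(t,d,\cdot)$ is finite for some $d$. By \eqref{eq:delayed} with $z=d$ it is finite for $d=0$, hence for all $d$. Lemma \ref{lem:comp} now gives the monotonicity in $t$ and $d$ and, with \eqref{eq:delayed}, the inequality \eqref{eq:delay}. The last assertion of the lemma follows because $d_1\le d$.

Finally, $\Psi(t,d,x)\to U(\infty)A^{t,d}_\infty$ as $x\to\infty$. This limit is not attained at a finite $x$. That is clear if $U$ is unbounded. Otherwise it holds because $U$ is non-satiated and the portfolios in $\cX(x)$ are uniformly bounded in probability on bounded intervals. By concavity, $\psi>0$.
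\end{proof}

For $l\le h$ and $y>0$ define
\[
m(t,l,h,y)=\inf\{x>0:\ e^{\alpha d_0+\beta l}\psi(t,h-l,x)\le y\},\qquad m_t(y)=m(t,L_t,H_t,y).
\]
By \eqref{eq:vt} and Lemma \ref{lem:psi}, $v_t$ is strictly concave and $m_t(y)$ is the unique maximizer of $v_t(x)-y\xi_tx$. The function $m$ is nondecreasing in $t$. In $y$ it is nonincreasing and maps $(0,\infty)$ onto $(0,\infty)$. Furthermore,
\begin{gather}
|\log m(t,l,h,y)-\log m(t,l,h,y_1)|\le\beta^{-1}|\log y-\log y_1|,\label{eq:my}\\
m(t,l,h,y)\le m(t,l+z,h+z_1,y)\le e^z\,m(t,l,h,y)\label{eq:ml}
\end{gather}
whenever $0\le z_1\le z$ and $l+z\le h+z_1$. Here \eqref{eq:my} restates the monotonicity of $x^\beta\psi$. In \eqref{eq:ml} the difference $d=h-l$ is replaced by a number in $[(d-z)^+,d]$. The first inequality then follows from the monotonicity of $\psi$ in $d$, and the second from this monotonicity and \eqref{eq:delay}. Consequently $\log m$ is Lipschitz in $(l,h,\log y)$, with a constant that does not depend on $U$.

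\begin{lemma}\label{lem:hedge}
Let $s<t$ and let $y>0$ be $\cF_s$-measurable. Then $\E[\xi_tm_t(y)\mid\cF_s]\le\xi_sm_s(y)$, and the portfolio that replicates $m_t(y)$ on $[s,t]$ has leverage in $[0,c]$.
\end{lemma}

\begin{proof}
Freeze the history up to $s$. Let $\tilde v_s$ be the value at $s$ when the mass of $dA$ on $(s,t]$ is deleted. By Lemma \ref{lem:dp}, $\tilde v_s(x)$ is the supremum of $\E[v_t(Y)\mid\cF_s]$ over nonnegative claims $Y$ due at $t$ that cost at most $x$ at $s$. Let $\tilde x$ be the cost of $m_t(y)$. As $m_t(y)$ maximizes $v_t(x)-y\xi_tx$, the number $y\xi_s$ is a supergradient of $\tilde v_s$ at $\tilde x$. By Lemma \ref{lem:comp}, $v_s'\ge\tilde v_s'\ge y\xi_s$ on $(0,\tilde x)$. Hence $m_s(y)\ge\tilde x$.

Next put $\Phi=m_t(y)$. Then $\log\Phi$ is a Lipschitz function of $(L_t,H_t)$, so $\Phi$ is Malliavin differentiable with respect to $B$, with square-integrable derivative. Add to $B$ a nondecreasing Cameron--Martin function $k$ that vanishes on $[0,s]$. This raises $L_t$ by $z=c\vartheta k(t)$, and $H_t$ by some $z_1\in[0,z]$. By \eqref{eq:ml} it raises $\log\Phi$ by an amount in $[0,z]$. Therefore $0\le D_u\Phi\le c\vartheta\Phi$ for almost every $u\in[s,t]$. By the Clark--Ocone formula \cite{Nualart}, the portfolio $X_u=e^{-r(t-u)}\E^\QQ[\Phi\mid\cF_u]$ has the diffusion coefficient $e^{-r(t-u)}\E^\QQ[D_u\Phi\mid\cF_u]$, which lies in $[0,c\vartheta X_u]$.
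\end{proof}

\subsection{A recursive construction of nearly optimal portfolios}

Fix $x>0$ and a mesh $\delta=2^{-j}$. Choose $\nu_0$ with $m_0(\nu_0)=x$. Suppose that $X_s=m_s(\nu_s)$ at a grid point $s$, and let $t=s+\delta$. The cost at $s$ of $m_t(y)$ is continuous in $y$, tends to infinity as $y\downarrow0$, and is at most $X_s$ for $y=\nu_s$ by Lemma \ref{lem:hedge}. Let $\nu_t$ be the largest $y\in(0,\nu_s]$ for which it equals $X_s$, and let $X$ replicate $m_t(\nu_t)$ on $[s,t]$.

This defines a portfolio $X=X^\delta\in\cX_c(x)$. On the grid, $X_t=m_t(\nu_t)$, the multiplier $\nu$ is nonincreasing, and $\nu_{s+\delta}$ is $\cF_s$-measurable.

\begin{proposition}\label{prop:scheme}
If $U$ is also bounded, then for every $\eps>0$,
\[
\liminf_{\delta\downarrow0}\E\big[U((1+\eps)X^\delta_\tau)\big]\ge V_\tau(x,U).
\]
\end{proposition}

\begin{proof}
Fix an integer $T$ and a grid interval $[s,t]\subset[0,T]$. Let $Y$ be any portfolio that agrees with $X$ up to $s$, and put $R=Y/X$. Let $\rho$ be the first time in $[s,t]$ at which $R=1+\eps$, with $\rho=\infty$ if there is none. We compare what $Y$ loses at $t$ with what it gains during $[s,t]$.

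Put $k(u)=(u^{1-\beta}-1)/(1-\beta)$ and $k_\eps=\eps-k(1+\eps)>0$. The number $\nu_t\xi_t$ is a supergradient of $v_t$ at $X_t$, and $x^\beta v_t'(x)$ is nonincreasing. Integration gives
\[
v_t(Y_t)\le v_t(X_t)+\nu_t\xi_tX_t\,k(R_t).
\]
Under the finite measure with density $\nu_t\xi_tX_t$, both $R$ and $k(R)$ are supermartingales on $[s,t]$, and $R_s=1$. We stop at $\rho\wedge t$ and use $k(u)\le u-1$, an inequality whose gap at $u=1+\eps$ is $k_\eps$. This yields
\begin{equation}\label{eq:loss}
\E[v_t(Y_t)]\le\E[v_t(X_t)]-k_\eps\,\E[\nu_t\xi_\rho X_\rho;\rho\le t].
\end{equation}
On the other hand,
\begin{equation}\label{eq:gain}
\int_s^tU(Y)\,dA\le\int_s^tU((1+\eps)X)\,dA+\|U\|_\infty(A_t-A_\rho)\one_{\{\rho\le t\}}.
\end{equation}
On $\{\rho\le t\}$ we have
\[
\E[A_t-A_\rho\mid\cF_\rho]\le b(\delta):=\sup_u\big(\bar F(u)-\bar F(u+\delta)\big)+\alpha\E[\bar L_\delta],
\]
and $b(\delta)\to0$. So on the $\cF_\rho$-event where $k_\eps\nu_t\xi_\rho X_\rho\ge\|U\|_\infty b(\delta)$, the loss in \eqref{eq:loss} outweighs in expectation the last term of \eqref{eq:gain}. The rest of $\{\rho\le t\}$ is contained in
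\[
\Omega_\delta=\Big\{k_\eps\,\nu_T\min_{u\le T}\xi_uX_u<\|U\|_\infty b(\delta)\Big\}.
\]
Taking the supremum over $Y$ and using Lemma \ref{lem:dp}, we obtain
\[
\E[v_s(X_s)]\le\E[v_t(X_t)]+\E\int_s^tU((1+\eps)X)\,dA+\|U\|_\infty\E[A_t-A_s;\Omega_\delta].
\]
Summation over the grid gives
\[
V_\tau(x,U)\le\E\big[U((1+\eps)X_\tau)\big]+\|U\|_\infty\big(\PP(\Omega_\delta)+\bar F(T)\big).
\]
Now $\nu_T\xi_T\ge v_T'(X_T)$, where $v_T'>0$ does not depend on $\delta$. Also $\max_{u\le T}|\log X_u|$ is bounded in probability uniformly in $\delta$. Hence $\PP(\Omega_\delta)\to0$. Let $\delta\downarrow0$ and then $T\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

For $U\in\cU$ put $U_j(x)=U(x)\wedge j+x/(j(1+x))$. These utilities are bounded and non-satiated, and their free and constrained values converge to those of $U$.

\medskip
\noindent\emph{Part (a).} Let $\alpha<\gamma$. Proposition \ref{prop:scheme} gives $V_{\tau,c}(x,U_j)\ge V_\tau(x/(1+\eps),U_j)$. Let $\eps\downarrow0$, using Lemma \ref{lem:concave}, and then $j\to\infty$. This shows $V_{\tau,c}(x,U)=V_\tau(x,U)$.

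For $\alpha>0$ we can realize $\tau$ as $\tau_0\wedge T_{d_0+Z}$, where $\tau_0$ has density $f$ and $Z$ is exponential with rate $\alpha$, independently of each other and of $W$. As $\alpha\uparrow\gamma$, the law of $(W,\tau)$ converges in total variation. So the equality extends to $\alpha=\gamma$ for bounded $U$, and then for all $U$ by truncation. Since residual horizons satisfy (H), part (a) follows.

\medskip
\noindent\emph{Part (b).} The monotonicity of $x^\beta V_\tau'$ is contained in Lemma \ref{lem:psi}. Call a process $X$ \emph{regular} if $X_t=m_t(\nu_t)$ at all dyadic $t$, where $\nu$ is positive, finite and nonincreasing on the dyadic numbers. Lemma \ref{lem:rigid} in the Appendix shows that two regular portfolios with the same capital coincide, even in a larger filtration.

\emph{Existence.} Let $X^j$, $\nu^j$ and $m^j$ be the portfolio, the multiplier and the function $m$ of the recursive construction for $U_j$. Choose its mesh $\delta_j\downarrow0$ so that
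\begin{equation}\label{eq:near}
\E\big[U_j((1+1/j)X^j_\tau)\big]\ge V_\tau(x,U_j)-1/j .
\end{equation}
The concave functions $\Psi$ belonging to $U_j$ converge to the strictly concave one belonging to $U$. So $m^j(t,\cdot)\to m(t,\cdot)$ pointwise, and locally uniformly by \eqref{eq:my} and \eqref{eq:ml}.

The laws of $\log X^j$ are tight on path space. For dyadic $t$ the laws of $\log\nu^j_t$, defined for large $j$, are tight too. Indeed, $\nu_t^j\le\nu_0^j$, which is bounded. Also $\nu^j_t\le y$ implies $X^j_t\ge m^j_t(y)$, and $m^j_t(y)\to m_t(y)$, which tends to infinity as $y\downarrow0$.

Take two subsequences and a joint limit in law of $W$, the two portfolios and their multipliers. The limits $X$ and $Y$ of the portfolios are regular. By the moment bounds, $\xi X$ and $\xi Y$ are martingales in the filtration of $(W,X,Y)$. Lemma \ref{lem:rigid} gives $X=Y$. Now, random elements of a Polish space converge in probability if every pair of subsequences has a further subsequence that converges jointly in law to a limit on the diagonal \cite[Lemma 1.1]{GK}. So $X^j$ converges locally uniformly in probability to an adapted process $X$.

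By the moment bounds and It\^o's isometry the diffusion coefficients converge in $L^2$, so $X\in\cX_c(x)$. The variables $U((1+1/j)X^j_\tau)$ are uniformly integrable because $V_\tau(2x,U^q)<\infty$. Since $U$ is upper semicontinuous and $U_j\le U+1/j$, \eqref{eq:near} shows that $X$ is optimal.

\emph{Uniqueness.} Let $X$ be any optimal portfolio. Then equality holds in Lemma \ref{lem:dp} at every fixed time. Let $s<t$, let $\zeta\ge0$ be bounded and $\cF_t$-measurable, and let $z=\E[\xi_t\zeta\mid\cF_s]/\xi_s$ be its cost. Adding the hedge of $\eps\zeta$ to $X$ on $[s,t]$ does not lower the reward collected there. Hence
\[
v_s(X_s+\eps z)-v_s(X_s)\ge\E\big[v_t(X_t+\eps\zeta)-v_t(X_t)\mid\cF_s\big].
\]
Divide by $\eps$ and let $\eps\downarrow0$. As $\zeta$ is arbitrary, $\nu_t:=v_t'(X_t)/\xi_t$ satisfies $0<\nu_t\le\nu_s\le\nu_0<\infty$ almost surely. Since $X_t=m_t(\nu_t)$, the portfolio $X$ is regular, and Lemma \ref{lem:rigid} gives uniqueness.

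\emph{Drawdown.} For dyadic $s<t$ let $L^*=\max_{[s,t]}L$. Then $L^*\le H_t$ and $0\le H_t-H_s\le L^*-L_s$. By the monotonicity of $m$ and by \eqref{eq:ml},
\[
X_s=m(s,L_s,H_s,\nu_s)\le m(t,L^*,H_t,\nu_t)\le e^{L^*-L_t}\,m(t,L_t,H_t,\nu_t)=e^{L^*-L_t}X_t .
\]
Continuity of the paths gives \eqref{eq:dd}. \qed

\section{Lower bounds for the expected horizon}\label{sec:lower}

Let $\tau$ be an arbitrary horizon that enforces $c\ge1$. We test it with the single utility $U=\one_{[1,\infty)}$. The function $v_t$ is concave and equals $G_t$ on $[1,\infty)$, since $r\ge0$. Also $v_t(0+)=v_t(0)=0$, since $\tau$ is finite. In particular $v_0(x)\ge x$ on $[0,1]$.

In this section $m_t(y)\in[0,1]$ denotes the largest maximizer of $v_t(x)-y\xi_tx$, and $w_t(y)$ denotes the maximum. For $\phi\in C^1$ with $\phi(0)=0$, Fubini's theorem gives
\begin{equation}\label{eq:layer}
\int_0^\infty\xi_t\,\phi(m_t(y))\,dy=\int_0^1\phi'(x)v_t'(x)\,dx,\qquad w_t(y)=\int_y^\infty\xi_tm_t(u)\,du .
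\end{equation}
In particular $\int_0^\infty\xi_tm_t(y)\,dy=G_t$.

\begin{lemma}\label{lem:step}
Let $y,\delta>0$ and let $x$ maximize $v_0(x)-yx$. There is a maximizing sequence $X^k\in\cX_c(x)$ for $v_0(x)$ that holds only the bond after reaching $1$. Put $E_k=\{X^k_\delta\ge1\}$. Then the distance from $X^k_\delta$ to the set of maximizers of $z\mapsto v_\delta(z)-y\xi_\delta z$, multiplied by $\one_{E_k^c}$, tends to zero in probability.
\end{lemma}

\begin{proof}
The sequence exists because $\tau$ enforces $c$ and switching to the bond at $1$ does no harm. Let $\rho$ be the time at which $X^k$ reaches $1$, and put $G_{0-}=1$. By Lemma \ref{lem:dp},
\begin{equation}\label{eq:split}
\PP(X^k_\tau\ge1)\le\E[G_{\rho-};E_k]+\E[v_\delta(X^k_\delta);E_k^c].
\end{equation}
The claim $\one_{E_k}+m_\delta(y)\one_{E_k^c}$, due at $\rho\wedge\delta$, costs $x_k=x+\E[\xi_\delta(m_\delta(y)-X^k_\delta);E_k^c]$. Replicating it shows that $v_0(x_k)\ge\E[G_{\rho-};E_k]+\E[v_\delta(m_\delta(y));E_k^c]$. Since $v_0(x_k)-yx_k\le v_0(x)-yx$, we get
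\[
\E\big[w_\delta(y)-v_\delta(X^k_\delta)+y\xi_\delta X^k_\delta;E_k^c\big]\le v_0(x)-\PP(X^k_\tau\ge1)\to0 .
\]
On $E_k^c$ the integrand is a nonnegative continuous function of $X^k_\delta\in[0,1]$ that vanishes only at the maximizers. The claim follows.
\end{proof}

Put $\Gamma=c\vartheta B^\QQ_\delta/2$. For fixed $\eps>0$, Gaussian tail estimates give a function $\eta=\eta(\delta)$ with $\sqrt\eta=o(\delta)$ such that
\begin{equation}\label{eq:eta}
\PP(|\Gamma|>\eps)\le\eta,\qquad\PP\Big(\max_{u\le\delta}|\log(X_u/x)|\ge\eps\Big)\le\eta\quad\text{for all }x>0,\ X\in\cX_c(x).
\end{equation}
Neither $\eta$ nor the constants $C$ below depend on the horizon, and $C$ does not depend on $\delta\le1$.

\begin{proposition}\label{prop:lower}
If $\tau$ enforces $c\ge1$, then
\[
g_c\,\E[\tau]\ \ge\ \int_0^1\frac{v_0(x)}{x}\,dx\ \ge\ 1 .
\]
\end{proposition}

\begin{proof}
Fix $N,\eps>0$ and $\delta=2^{-j}$. Let $\phi(0)=0$ and $\phi'(x)=\min\{\log^+(1/x),N\}$. Then $\phi$ is concave, $\phi(x)-x\phi'(x)\le x$, and $x^2\phi''(x)\ge-x$. Define
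\[
J_t=\int_0^1\phi'(x)v_t'(x)\,dx=\int_{e^{-N}}^1\frac{v_t(x)}x\,dx\ \le\ NG_t .
\]
We show that $\E[J_t]$ cannot decrease faster than $g_c\E[G_t]$.

For $X\in\cX_c(x)$, It\^o's isometry gives
\begin{equation}\label{eq:cov}
\E[\xi_\delta X_\delta B^\QQ_\delta]=\vartheta\,\E^\QQ\int_0^\delta e^{-ru}a_uX_u\,du\ \le\ c\vartheta\delta x .
\end{equation}
Apply It\^o's formula to $e^{-ru}\phi(X_u)$ under $\QQ$. With $a_u^2\le ca_u$ and the identity in \eqref{eq:cov}, it gives
\begin{equation}\label{eq:ito}
\phi(x)\le r\delta x+\E\big[\xi_\delta\big(\phi(X_\delta)+\Gamma X_\delta\big)\big].
\end{equation}

By Fubini's theorem, for almost every $y$ the maximizer $m_\delta(y)$ is almost surely unique. Fix such a $y$, let $x=m_0(y)$, take $X^k$ from Lemma \ref{lem:step}, and put $D_k=X^k_\delta-m_\delta(y)$. Then $D_k\one_{E_k^c}$ is bounded and tends to zero in probability, while $0\le D_k\le X^k_\delta$ on $E_k$. We claim that
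\begin{equation}\label{eq:close}
\PP\big(E_k\cap\{m_\delta(y)<e^{-2\eps}\}\big)\le\eta .
\end{equation}
If $x\le e^{-\eps}$, then $\PP(E_k)\le\eta$ by \eqref{eq:eta}. Otherwise $y\le y_0:=v_0'(e^{-\eps})$, so $m_\delta(y)\ge m_\delta(y_0)$. A portfolio in $\cX_c(e^{-\eps})$ stays in $(e^{-2\eps},1)$ up to time $\delta$ with probability at least $1-\eta$. So Lemma \ref{lem:step}, applied to $e^{-\eps}$ and $y_0$, gives $\PP(m_\delta(y_0)<e^{-2\eps})\le\eta$. This proves \eqref{eq:close}.

By concavity,
\[
\phi(X^k_\delta)+\Gamma X^k_\delta\le\phi(m_\delta(y))+\Gamma m_\delta(y)+\big(\phi'(m_\delta(y))+\Gamma\big)D_k .
\]
On $E_k$, the factor of $D_k$ is at most $3\eps$ outside an event of probability at most $2\eta$. By the Cauchy--Schwarz inequality, that event contributes at most $Cx\sqrt\eta$ to \eqref{eq:ito}. Moreover $\E[\xi_\delta D_k;E_k]\to x-\E[\xi_\delta m_\delta(y)]$. Letting $k\to\infty$ in \eqref{eq:ito}, we find
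\begin{align*}
\phi(m_0(y))\le{}&(r\delta+C\sqrt\eta)\,m_0(y)+\E\big[\xi_\delta\big(\phi(m_\delta(y))+\Gamma m_\delta(y)\big)\big]\\
&+3\eps\big(m_0(y)-\E[\xi_\delta m_\delta(y)]\big).
\end{align*}
Integrating over $y$ with \eqref{eq:layer} gives
\[
J_0\le r\delta+C\sqrt\eta+\E[J_\delta]+\E[\Gamma G_\delta]+3\eps\,\E[1-G_\delta].
\]
By \eqref{eq:eta}, $\E[\Gamma G_\delta]=\frac12c\vartheta^2\delta-\E[\Gamma(1-G_\delta)]\le\frac12c\vartheta^2\delta+\eps\,\E[1-G_\delta]+C\sqrt\eta$. Thus
\[
J_0\le\E[J_\delta]+g_c\delta+C\sqrt\eta+4\eps\,\E[1-G_\delta].
\]

Apply this to the residual horizon at $i\delta$, multiply by $G_{i\delta}$, take expectations and sum over $i\ge0$. Since $\E[J_t]\to0$ and $\delta\sum_i\E[G_{i\delta}]\le\E[\tau]+\delta$, we obtain
\[
J_0\le\big(g_c+C\sqrt\eta/\delta\big)\big(\E[\tau]+\delta\big)+4\eps .
\]
Let $\delta\downarrow0$, then $\eps\downarrow0$, then $N\to\infty$.
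\end{proof}

For an independent horizon the estimate $v_0(x)\ge x$ can be improved.

\begin{proposition}\label{prop:indep}
If $\tau$ is independent of $W$ and enforces $c\ge1$, then $v_0(x)\ge x^{1-\gamma}$ on $(0,1]$. Consequently $c>1$ and $\E[\tau]\ge1/\kappa_c$.
\end{proposition}

\begin{proof}
Fix $x\in(0,1)$ and put $y=v_0'(x)$. We claim that
\begin{equation}\label{eq:elast}
v_0(x)\le c\,\big(v_0(x)-xv_0'(x)\big).
\end{equation}
This is clear if $y=0$. So let $y>0$, and take $\eps=\log(1/x)$ in \eqref{eq:eta}. For $u>y$ we have $m_0(u)\le x$, so the events $E_k$ of Lemma \ref{lem:step} for $m_0(u)$ and $u$ have probability at most $\eta$. As in the previous proof, \eqref{eq:cov} then gives, for almost every $u>y$,
\[
\E[\xi_\delta m_\delta(u)B^\QQ_\delta]\le(c\vartheta\delta+C\sqrt\eta)\,m_0(u).
\]
By \eqref{eq:layer}, $\E[w_\delta(y)B^\QQ_\delta]\le(c\vartheta\delta+C\sqrt\eta)\,w_0(y)$.

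By independence, $v_\delta$ is deterministic. So $w_\delta(y)$ is a Lipschitz function of $B_\delta$ with derivative $\vartheta y\xi_\delta m_\delta(y)$. Gaussian integration by parts gives
\[
\E[w_\delta(y)B^\QQ_\delta]=\vartheta\delta\,\E\big[w_\delta(y)+y\xi_\delta m_\delta(y)\big]=\vartheta\delta\,\E[v_\delta(m_\delta(y))].
\]
Lemma \ref{lem:step} and \eqref{eq:split}, applied to $x$ and $y$, show that $v_0(x)\le\eta+\E[v_\delta(m_\delta(y))]$. Letting $\delta\downarrow0$ gives $v_0(x)\le c\,w_0(y)$, which is \eqref{eq:elast}.

By \eqref{eq:elast}, $v_0(x)/x^{1-\gamma}$ is nonincreasing on $(0,1]$, and it equals $1$ at $x=1$. This proves the first assertion. The case $c=1$ would contradict $v_0(0+)=0$. For $c>1$, Proposition \ref{prop:lower} gives $g_c\E[\tau]\ge1/(1-\gamma)$.
\end{proof}

\section{Optimal investment with a randomized first-passage time}\label{sec:kelly}

We now ask when the choice of contract does not matter at all.

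\begin{theorem}\label{thm:kelly}
For a horizon $\tau$ the following are equivalent.
\begin{enumerate}
\item[(a)] There is $X^*\in\cX(1)$ with $\PP(X^*_\tau\ge b)\ge\PP(X_\tau\ge b)$ for all $X\in\cX(1)$ and $b>0$.
\item[(b)] We have $\tau=\inf\{t:K_t=\ell\}$, where $\ell>1$ is independent of $W$ and $\Lambda(u)=\PP(1/\ell\le u)$ is concave on $[0,\infty)$.
\end{enumerate}
In this case $X^*_\tau=K_\tau$.
\end{theorem}

\begin{proof}
Assume (b). For $X\in\cX(1)$ and $b>0$ let $\rho=\inf\{t:X_t\ge b,\ K_t=\bar K_t\}$. If $X_\tau\ge b$, then $\rho\le\tau$, and so $K_\rho\le\ell$. As $\xi X$ is a supermartingale, $\E[\xi_\rho;\rho<\infty]\le1/b$. Independence and Jensen's inequality give
\[
\PP(X_\tau\ge b)\le\E\big[\Lambda(\xi_\rho\one_{\{\rho<\infty\}})\big]\le\Lambda(1/b)=\PP(K_\tau\ge b).
\]

Now assume (a), and put $\ell=K_\tau$. Then $X^*_\tau>0$, and $\zeta=\log(X^*_\tau/\ell)$ satisfies $\E[e^\zeta]\le1$ by optional stopping. Dominance gives
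\[
\E[\zeta^+]=\int\PP(\log\ell\le u<\log X^*_\tau)\,du\ \ge\ \int\PP(\log X^*_\tau\le u<\log\ell)\,du=\E[\zeta^-].
\]
So $\E[e^\zeta-1-\zeta]\le0$, and therefore $X^*_\tau=K_\tau$.

For $b>1$, follow $K$ until it reaches $b$ and then hold the bond. Dominance over this portfolio gives $\PP(\bar K_\tau\ge b)\le\PP(K_\tau\ge b)$. As $\bar K_\tau>1$, it follows that $\ell=\bar K_\tau>1$.

Next let $Y$ be bounded and $\cF_\infty$-measurable with mean zero, and put $N_t=\E[Y\mid\cF_t]$. For small $|\eps|$ we have $K(1+\eps N)\in\cX(1)$. Let $k$ be nondecreasing with a continuous, compactly supported derivative. Then $\E[k(\log\ell+\log(1+\eps N_\tau))]$ is maximal at $\eps=0$. Differentiating, and using that $A=1-G$ is adapted, we get
\[
0=\E\int k'(\log K_t)N_t\,dA_t=\E\Big[Y\int k'(\log K_t)\,dA_t\Big]=\E[Y\,k'(\log\ell)].
\]
Hence $\ell$ is independent of $W$.

Since $K_\tau=\bar K_\tau=\ell$, the time $\tau$ lies between the first time $K$ reaches $\ell$ and the first time it exceeds $\ell$. These two times agree almost surely for each fixed level, and so, by independence, for $\ell$. Finally, $\Lambda(x)=\PP(xK_\tau\ge1)=V_\tau(x,\one_{[1,\infty)})$ is concave by Lemma \ref{lem:concave}.
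\end{proof}

\begin{corollary}\label{cor:kelly}
The horizon $\tau_1^*$ enforces the bound $1$, and $xK$ is optimal under it for every $U\in\cU$ and $x>0$.
\end{corollary}

\begin{proof}
The residual horizon at $t$ has the form (b), with $1/\ell$ uniform on $(0,K_t/\bar K_t)$.
\end{proof}

Under the horizons of Theorem \ref{thm:kelly}, the growth-optimal portfolio is optimal for every preference that respects first-order dominance, including those with probability distortion.

\section{Example for the option compensation problem}\label{sec:example}

Take the market of \cite{DNS}, with $\mu=0.08$, $r=0.03$ and $\sigma=0.2$. Then $\vartheta=0.25$, and leverage $c$ corresponds to the stock fraction $1.25c$. Theorem \ref{thm:main} gives the following smallest expected horizons, in years.

\begin{center}
\begin{tabular}{l|cccc}
leverage bound $c$ & $1$ & $2$ & $3$ & $5$\\ \hline
all horizons & $16.3$ & $10.8$ & $8.1$ & $5.4$\\
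independent horizons & impossible & $21.6$ & $12.1$ & $6.7$
\end{tabular}
\end{center}

The horizon in \cite{DNS} equals $5$ or $10$ years with equal probability. By Corollary \ref{cor:ifr} it enforces no bound. An exponential horizon with the same mean of $7.5$ years enforces $c\approx4.52$, and a horizon of the form \eqref{eq:star} with that mean enforces $c\approx3.31$.

For $X\in\cX(1)$ and $p\in(0,1)$, Merton's solution gives $\E[X_t^p]\le\exp\big(p(r+\frac{\vartheta^2}{2(1-p)})t\big)$. The rate in this exponent is below $\kappa_c$ if $p<1-1/c$. So under the exponential horizon, Theorem \ref{thm:upper}(b) covers every non-satiated $U\in\cU$ of growth $O(x^p)$ with $p<1-1/c$. The option compensation utility in \cite{DNS} has $p=0.7$, and here $1-1/c\approx0.78$. That manager therefore has a unique optimal portfolio, which satisfies \eqref{eq:dd} and never holds more than $5.65$ times wealth in the stock.

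\section{Conclusion}\label{sec:conclusion}

We showed that in the Black--Scholes market an uncertain horizon can replace a leverage constraint for all nonnegative increasing utilities at once, and we found the smallest expected horizon that does so. Letting the horizon depend on the market shortens it by the factor $1-1/c$, and it makes possible a horizon under which the growth-optimal portfolio is optimal for every investor.

Several questions remain open. Our lower bounds concern the long-only constraint \eqref{eq:cap}, and we do not know the smallest mean for a volatility bound that permits short positions. For $\tau_c^*$ with $c>1$ we proved that the constraint is costless, but not that an optimizer exists for every utility. Finally, the delay argument of Lemma \ref{lem:psi} uses constant coefficients, so markets with stochastic factors will need a further idea.

\section{Appendix}

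\begin{proof}[Proof of Lemma \ref{lem:dp}]
By the strong Markov property, for almost every history up to $\rho$ the shifted portfolio belongs to $\cX(X_\rho)$; see \cite{CTT} for this conditioning argument. This gives the inequality.

Let $(X^k)$ be a sequence that is dense in $\cX(1)$ for locally uniform convergence in probability. We claim that
\begin{equation}\label{eq:count}
v_A(x)=\sup_k\E\int U(xX^k)\,dA\qquad\text{for every clock }A\text{ and every }x\ge0 .
\end{equation}
By truncation we may take $U$ bounded, and the case $x=0$ is trivial. Let $U_-$ be the left-continuous version of $U$, with $U_-(0)=U(0)$. By Fatou's lemma, the right side of \eqref{eq:count} is at least the value of the problem with utility $U_-$. As $U(z)\le U_-((1+\eps)z)$, this value is at least $v_A(x/(1+\eps))$. Lemma \ref{lem:concave} lets us pass to $\eps=0$, which proves \eqref{eq:count}.

Joint measurability follows from \eqref{eq:count}. For the last assertion, continue after $\rho$ with a shifted copy of $X_\rho X^k$, where $k\le j$ is the first index that is best for the frozen history, and let $j\to\infty$.
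\end{proof}

The following lemma, in the setting of Theorem \ref{thm:upper}(b), is close in spirit to the local time method for pathwise uniqueness \cite{LeGall}.

\begin{lemma}\label{lem:rigid}
Let $X$ and $Y$ be continuous regular processes with $X_0=Y_0$, such that $\xi X$ and $\xi Y$ are local martingales in a common filtration. Then $X=Y$.
\end{lemma}

\begin{proof}
Fix an integer $T$. Put $D=\xi(X-Y)$ and $e_t=\log(\nu^Y_t/\nu^X_t)$, where $\nu^X$ and $\nu^Y$ are the multipliers. On the dyadic numbers in $[0,T]$, the function $e$ has finite variation. For dyadic $t\le T$, $D_t<0$ implies $e_t<0$. If $D_t>0$, then \eqref{eq:my} gives
\[
D_t\le\xi_tX_t\log(X_t/Y_t)\le Ce_t,\qquad C=\beta^{-1}\max_{u\le T}\xi_uX_u .
\]

The process $D$ is a time-changed Brownian motion started at zero. By It\^o's excursion theory \cite[Chapter XII]{RY}, the heights of the positive Brownian excursions have an intensity proportional to $h^{-2}dh$. Their sum is therefore infinite on every initial time interval. Also, Brownian motion takes negative values between any two positive excursions. So on $\{\langle D\rangle_T>0\}$ we can find dyadic times at which $D$ is alternately negative and positive, with an arbitrarily large sum of positive values. Then $e$ would have infinite variation. Hence $\langle D\rangle_T=0$ almost surely, and $D=0$.
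\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} \textsc{Aumann, R. J. and Perles, M.}: A variational problem arising in economics, \textit{Journal of Mathematical Analysis and Applications} \textbf{11}, (1965), 488--503.

\bibitem{BY} \textsc{Bayraktar, E. and Young, V. R.}: Optimally investing to reach a bequest goal, \textit{Insurance: Mathematics and Economics} \textbf{70}, (2016), 1--10.

\bibitem{BC} \textsc{Bell, R. M. and Cover, T. M.}: Competitive optimality of logarithmic investment, \textit{Mathematics of Operations Research} \textbf{5}(2), (1980), 161--166.

\bibitem{Blanchet} \textsc{Blanchet-Scalliet, C., El Karoui, N., Jeanblanc, M. and Martellini, L.}: Optimal investment decisions when time-horizon is uncertain, \textit{Journal of Mathematical Economics} \textbf{44}(11), (2008), 1100--1113.

\bibitem{BP} \textsc{Bouchard, B. and Pham, H.}: Wealth-path dependent utility maximization in incomplete markets, \textit{Finance and Stochastics} \textbf{8}(4), (2004), 579--603.

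\bibitem{Browne} \textsc{Browne, S.}: Reaching goals by a deadline: digital options and continuous-time active portfolio management, \textit{Advances in Applied Probability} \textbf{31}(2), (1999), 551--577.

\bibitem{CCP} \textsc{Campbell, S., Capponi, A. and Parashar, A.}: Portfolio choice with competing precautionary and accumulation goals, arXiv:2606.03158, (2026).

\bibitem{Carpenter} \textsc{Carpenter, J. N.}: Does option compensation increase managerial risk appetite?, \textit{The Journal of Finance} \textbf{55}(5), (2000), 2311--2331.

\bibitem{CTT} \textsc{Claisse, J., Talay, D. and Tan, X.}: A pseudo-Markov property for controlled diffusion processes, \textit{SIAM Journal on Control and Optimization} \textbf{54}(2), (2016), 1017--1029.

\bibitem{Dai} \textsc{Dai, M., Kou, S., Qian, S. and Wan, X.}: Nonconcave utility maximization with portfolio bounds, \textit{Management Science} \textbf{68}(11), (2022), 8368--8385.

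\bibitem{DNS} \textsc{Dehm, C., Nguyen, T. and Stadje, M.}: Non-concave expected utility optimization with uncertain time horizon, arXiv:2005.13831, (2020).

\bibitem{Drechsler} \textsc{Drechsler, I.}: Risk choice under high-water marks, \textit{The Review of Financial Studies} \textbf{27}(7), (2014), 2052--2096.

\bibitem{FGG} \textsc{Federico, S., Gassiat, P. and Gozzi, F.}: Utility maximization with current utility on the wealth: regularity of solutions to the HJB equation, \textit{Finance and Stochastics} \textbf{19}(2), (2015), 415--448.

\bibitem{GO} \textsc{Guasoni, P. and Ob\l\'oj, J.}: The incentives of hedge fund fees and high-water marks, \textit{Mathematical Finance} \textbf{26}(2), (2016), 269--295.

\bibitem{GK} \textsc{Gy\"ongy, I. and Krylov, N.}: Existence of strong solutions for It\^o's stochastic equations via approximations, \textit{Probability Theory and Related Fields} \textbf{105}, (1996), 143--158.

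\bibitem{Hobson} \textsc{Hobson, D. G.}: Volatility misspecification, option pricing and superreplication via coupling, \textit{The Annals of Applied Probability} \textbf{8}(1), (1998), 193--205.

\bibitem{KP} \textsc{Kardaras, C. and Platen, E.}: Minimizing the expected market time to reach a certain wealth level, \textit{SIAM Journal on Financial Mathematics} \textbf{1}, (2010), 16--29.

\bibitem{LeGall} \textsc{Le Gall, J.-F.}: Applications du temps local aux \'equations diff\'erentielles stochastiques unidimensionnelles, \textit{S\'eminaire de Probabilit\'es XVII}, (1983), 15--31.

\bibitem{LSS} \textsc{Liu, Y., Schied, A. and Shen, Z.}: Dynamic Lagrange multipliers in a non-concave utility framework, arXiv:2604.14924, (2026).

\bibitem{Merton} \textsc{Merton, R. C.}: Optimum consumption and portfolio rules in a continuous-time model, \textit{Journal of Economic Theory} \textbf{3}, (1971), 373--413.

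\bibitem{Nualart} \textsc{Nualart, D.}: \textit{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, (2006).

\bibitem{PW} \textsc{Panageas, S. and Westerfield, M. M.}: High-water marks: high risk appetites? Convex compensation, long horizons, and portfolio choice, \textit{The Journal of Finance} \textbf{64}(1), (2009), 1--36.

\bibitem{Reichlin} \textsc{Reichlin, C.}: Utility maximization with a given pricing measure when the utility is not necessarily concave, \textit{Mathematics and Financial Economics} \textbf{7}(4), (2013), 531--556.

\bibitem{RY} \textsc{Revuz, D. and Yor, M.}: \textit{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, (1999).

\end{thebibliography}
\end{document}
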